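# The Exact Memory Needed by Stationary Linear Barycentric Localization Under Denial-of-Service Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much memory a sensor needs for barycentric localization in $\mathbb R^d$ under denial-of-service (DoS) attacks. We consider stationary linear algorithms, in which each sensor transmits only its estimate and its coefficients vary only with the set of its currently jammed links. Suppose that at most $f$ of a sensor's $d+1$ incoming links are jammed at a time, and that any $r$ of them are simultaneously clear infinitely often. In every network, the necessary and sufficient number of registers per sensor is
$$\min\{\lceil (d+1)/r\rceil,\ f+\lceil f/r\rceil\}.$$
The matching algorithm may use a gain chosen from a bound on the absorption time of the network. In the plane it needs no tuning. For $f=r=1$, two registers thus suffice in every dimension, whereas algorithms with nonnegative weights need $\log_2 d+O(1)$ registers in the worst case, a number we determine to within one.

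## I. INTRODUCTION

Barycentric localization lets a sensor find its position by repeatedly averaging the estimates of a few neighbors. It is attractive for small devices because each sensor stores only one point. We ask how far this economy survives jamming.

Khan *et al.* [1] introduced the distributed iterative localization (DILOC) algorithm in $\mathbb R^d$, and Huang and Tian [2] extended it to delays and packet losses. Shi *et al.* [3] studied it under the DoS model of De Persis and Tesi [4]. Their AS-DILOC algorithm abandons an update whenever a packet is missing. It keeps one register, but requires recurring instants at which all incoming links of a sensor are clear. An all-or-nothing protocol also appears in recent work on angle-based localization [5].

When links are attacked separately, as in [6], such instants need not exist. The classical remedy is to hold the last value received on each link, which gives a convergent asynchronous iteration [7] with $d+1$ registers. Loss-tolerant optimization algorithms likewise keep variables for each neighbor [8]. The closest lower bound known to us concerns a one-shot problem: Prakash and Médard [9] showed that updating a linear function of rank $k$ after an unknown $f$-sparse change costs $\min\{2f,k\}$ symbols over large fields. In localization, however, all inputs keep changing, and errors return through the cycles of the network.

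We know of no earlier result that gives the memory needed between abandonment and full buffering. For stationary linear algorithms, Theorem 1 proves the lower bound in the abstract for every sensor of every network, and Theorem 2 attains it. In particular, when each link may be jammed for a fraction $\rho$ of the time, one register suffices exactly when $\rho<1/(d+1)$. No one-register algorithm of this class therefore tolerates a larger fraction than AS-DILOC. Theorem 3 shows that nonnegative weights, on which the sub-stochastic analysis of [3] relies, cannot reach the optimum in general.

Section II collects preliminaries. Section III describes the model and the algorithm. Section IV proves the lower bound, Section V analyzes convergence, and Section VI concludes.

## II. PRELIMINARIES

### A. Notations

We write $k=d+1$, where $d\ge2$. The symbol $|\cdot|$ denotes Euclidean norm or cardinality, $\mathbf 1$ is the all-ones vector, and $\mathbf 1_F$ is the indicator vector of $F$. For $1\le f,r\le k$, let
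$$m^*=\min\{\lceil k/r\rceil,\ f+\lceil f/r\rceil\}.$$

### B. Finite configurations

We use three known theorems.

* **Rado–Horn [10].** If every subfamily $S$ of a finite family of vectors satisfies $|S|\le r\operatorname{rank}S$, then the family splits into $r$ linearly independent sets.
* **Danzer–Grünbaum [11].** Let $X\subset\mathbb R^n$ be finite. Suppose that for any two points of $X$, some affine function maps $X$ into $[0,1]$ and takes the values $0$ and $1$ at these points. Then $|X|\le2^n$.
* **Gerencsér–Harangi [12].** There are $2^{n-1}+1$ points in $\mathbb R^n$ any three of which form an acute triangle.

### C. Barycentric coordinate representation

A network consists of $k$ anchors and a finite set $\Omega$ of sensors. Each sensor $i$ lies in the interior of a nondegenerate simplex formed by a set $N_i$ of $k$ nodes, from which it receives messages. From distance measurements it knows the weights in
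$$p_i=\sum_{j\in N_i}a_{ij}p_j,\qquad a_{ij}>0,\qquad\sum_{j\in N_i}a_{ij}=1.\tag{1}$$

Let $H=(a_{ij})_{i,j\in\Omega}$, with $a_{ij}=0$ for $j\notin N_i$. No nonempty set of sensors contains all neighbors of its members, as one sees at an extreme point of its convex hull. Hence $H$ has spectral radius less than one, and (1) determines the positions. Put $\tau=(I-H)^{-1}\mathbf 1$. The *absorption time* is $\bar\tau=\max_i\tau_i$, and
$$\tau\ge\mathbf 1,\qquad H\tau=\tau-\mathbf 1\le(1-1/\bar\tau)\tau.\tag{2}$$
When discussing one sensor, we number its links $1,\dots,k$ and often drop the index $i$.

## III. PROBLEM FORMULATION

### A. Stationary linear algorithms

Let $F_i(t)\subseteq N_i$ be the set of jammed links of sensor $i$ at time $t$. A *stationary linear algorithm* applies to each spatial coordinate the same update
$$z_i(t+1)=A_{i,F_i(t)}z_i(t)+B_{i,F_i(t)}x_{N_i}(t),\qquad x_i(t)=c_i^Tz_i(t).\tag{3}$$
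Here $x_i$ is the transmitted estimate, anchors transmit their true coordinates, and the columns of $B_{i,F}$ indexed by $F$ are zero. The dimension $m_i\ge1$ of $z_i$ is the number of *registers*. The coefficients may depend on all distances in the network. DILOC, AS-DILOC and holding the last received values all have this form.

The algorithm *localizes* the network under a class of attacks if all estimates converge to the true coordinates for every attack in the class, every initial state and every rigid placement of the network. By linearity, it then also converges when the true coordinate is replaced by any affine function of position. From now on we treat one scalar coordinate.

### B. DoS attacks model

An *$(f,r)$-attack* satisfies two conditions at every sensor:

1. $|F_i(t)|\le f$ for all $t$.
2. Every set of $r$ incoming links is disjoint from $F_i(t)$ for infinitely many $t$.

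The attacks with recurring sleep periods in [3] are $(k,k)$-attacks. For $r=1$, the second condition only excludes jamming a link forever.

Following [4], [6], an attack has *duration ratio* $\rho\in(0,1)$ if, for some $\kappa$, each link is jammed during at most $\kappa+\rho n$ of any $n$ consecutive instants. If $r\rho<1$, this implies the second condition.

**Example 1.** Place one sensor at the centroid of three anchors in the plane, and jam links 1 and 2 alternately. This is a $(1,1)$-attack. AS-DILOC never updates. DILOC with unit gain alternates the maps $x\mapsto(x+p_2+p_3)/3$ and $x\mapsto(x+p_1+p_3)/3$. They have different fixed points, so the estimate has no limit.

### C. Partial abandonment algorithm

A *design* consists of vectors $c,u_1,\dots,u_k\in\mathbb R^m$ and matrices $P_F$, $|F|\le f$, such that $c^Tu_j=1$ for all $j$ and $P_Fu_j=u_j$ for $j\in F$.

**Algorithm 1.**

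1. Give all sensors the same design and arbitrary initial states.
2. Sensor $i$ observes $F=F_i(t)$ and sets
$$z_i(t+1)=P_Fz_i(t)+(I-P_F)\sum_{j\notin F}a_{ij}u_jx_j(t).\tag{4}$$
3. It transmits $c^Tz_i(t+1)$ and returns to step 2.

**Remark 1.** The sensor abandons the update in the directions affected by the missing packets. If $P_F$ is the orthogonal projection onto $\operatorname{span}\{u_j:j\in F\}$, then $m=1$ gives AS-DILOC with unit gain, and $k$ orthonormal vectors give full buffering.

## IV. LOWER BOUND ANALYSIS

We first prove a Tverberg-type statement with parts of bounded size. For points in sufficiently general position it is known [13, Proposition 1.1]. We need it for all configurations, because the algorithm chooses the vectors.

**Lemma 1.** *Let $L_1,\dots,L_k\in\mathbb R^m$ satisfy $c^TL_j\ne0$ for all $j$, and let $rm<\min\{k,(r+1)f\}$. Then there are disjoint sets $F_0,\dots,F_r$ of size at most $f$ and a vector $v$ with $c^Tv=1$ such that $v\in\operatorname{span}\{L_j:j\in F_\nu\}$ for every $\nu$.*

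*Proof.* Choose an inclusion-minimal index set $T$ with $|T|>r\operatorname{rank}T$. Let $W$ be its span and $n=\dim W$. Fix $j_0\in T$. By minimality, $|T|=rn+1$, and the Rado–Horn theorem splits $T\setminus\{j_0\}$ into $r$ bases of $W$.

Call a partition $(F_0,\dots,F_r)$ of $T$ *regular* if the square system
$$\sum_{j\in F_\nu}\lambda_jL_j=v\quad(0\le\nu\le r),\qquad c^Tv=1\tag{5}$$
in $(\lambda,v)\in\mathbb R^T\times W$ is nonsingular. The partition into $\{j_0\}$ and the $r$ bases is regular, since the homogeneous system forces $v=0$ and then $\lambda=0$. Every part of a regular partition is independent, so it has size at most $n$.

Suppose two parts $F,G$ of a regular partition satisfy $|F|\ge|G|+2$. Replace their equations in (5) by
$$\sum_{j\in F\cup G}\mu_jL_j=0,\qquad\sum_{j\in F\cup G}\xi_j\mu_jL_j=v,$$
with unknowns $\mu_j$, and let $\mathcal D(\xi)$ be the determinant of the resulting system. For $\xi=\mathbf 1_{F'}$, changing the signs of the $\mu_j$ outside $F'$ shows that this system is equivalent to (5) with parts $F'$ and $(F\cup G)\setminus F'$.

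The polynomial $\mathcal D$ has degree at most one in each $\xi_j$. It is homogeneous of degree $e=|F|+|G|-n$: multiplying the $\mu$-columns by $\sigma$ and dividing the $n$ rows of the first equation by $\sigma$ replaces $\xi$ by $\sigma\xi$. Counting monomials gives
$$\sum_{j\in F}\mathcal D(\mathbf 1_{F\setminus\{j\}})=(|F|-e)\,\mathcal D(\mathbf 1_F)=(n-|G|)\,\mathcal D(\mathbf 1_F)\ne0.$$
Thus some element can be moved from $F$ to $G$ while preserving regularity. Each move decreases the sum of squared sizes, so we reach a regular partition whose sizes differ by at most one. Since $|T|\le(r+1)f$, all its parts have size at most $f$. ∎

**Theorem 1.** *Suppose a stationary linear algorithm localizes a network under all attacks that target a single sensor, jam at most $f$ links at a time, and have duration ratio $1/(r+1)$. Then every sensor has at least $m^*$ registers. In particular, this holds if it localizes the network under all $(f,r)$-attacks.*

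*Proof.* Fix a sensor, with weight vector $a$. Call $(z,y)\in\mathbb R^m\times\mathbb R^k$ *settled* if the sensor, started at $z$ with inputs frozen at $y$, outputs $a^Ty$ after every finite sequence $w$ of jammed sets of size at most $f$, including the empty sequence. The output after $w$ minus $a^Ty$ is a linear form $\psi_w(z,y)$. The settled pairs therefore form a subspace $\mathcal S$, defined by finitely many forms $\psi_{w_1},\dots,\psi_{w_N}$. An update with input $y$ takes a settled pair $(z,y)$ to a settled pair.

*Step 1: every $y$ belongs to a settled pair.* The neighbors are affinely independent, so some affine function takes the values $y$ on them. Use it as the true coordinate. Let $\ell\ge1$ bound the lengths of the $w_\nu$, and put $t_n=n(r+1)\ell$. At time $t_n$, play a sequence $w_\nu$ that maximizes $|\psi_{w_\nu}(z(t_n),y)|$, and then pause until $t_{n+1}$.

This attack is allowed, so the inputs tend to $y$ and the output tends to $a^Ty$. The output error at the end of a burst differs from $\psi_{w_\nu}(z(t_n),y)$ by one of finitely many linear functions of the input errors during that burst. Hence
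$$\max_\nu|\psi_{w_\nu}(z(t_n),y)|\to0.$$
The affine space $\{(\psi_{w_\nu}(z,y))_\nu:z\in\mathbb R^m\}$ is closed, so it contains zero.

Applying this to a basis of $\mathbb R^k$, we obtain for each sensor $l$ a matrix $L^{(l)}$ such that $(L^{(l)}y,y)$ is settled for all $y$.

*Step 2: a false equilibrium.* Suppose $m_i<m^*$, so that $rm_i<\min\{k,(r+1)f\}$. Put $L=L^{(i)}$. The empty sequence gives $c^TL=a^T$, so Lemma 1 applies to the columns of $L$. We obtain disjoint sets $F_0,\dots,F_r$ and vectors $\lambda^\nu$ supported on $F_\nu$ with $L\lambda^\nu=v$ and $a^T\lambda^\nu=1$.

Let $x$ be correct at the anchors and solve
$$x_l=\sum_ja_{lj}x_j\quad(l\in\Omega\setminus\{i\}),\qquad x_i=\sum_ja_{ij}x_j+1.$$
This solution exists and differs from the true one. Start each sensor $l\ne i$ at $L^{(l)}x_{N_l}$, and start $i$ at $Lx_{N_i}+v$. At sensor $i$, jam $F_0,\dots,F_r$ cyclically. This attack has duration ratio $1/(r+1)$.

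Write $y^\nu=x_{N_i}+\lambda^\nu$. Since $L(y^\nu-y^{\nu'})=0$, we have $(0,y^\nu-y^{\nu'})\in\mathcal S$. Thus $(z,y^\nu)$ is settled for one $\nu$ if and only if it is settled for all $\nu$. This holds for the initial state of $i$.

While $F_\nu$ is jammed, the inputs $x_{N_i}$ and $y^\nu$ produce the same update. By induction on time, $(z_i(t),y^\nu)$ remains settled for all $\nu$, sensor $i$ outputs $a^Ty^\nu=x_i$, and every other sensor $l$ outputs $x_l$. The estimates stay at $x$ forever, a contradiction. ∎

**Remark 2.** Stationarity is a real restriction. With an additional counter, a sensor can wait for its links in turn, accumulate their weighted values in a second register, and publish each completed sum. This asynchronous iteration is not of the form (3), and Theorem 1 does not apply to it.

## V. CONVERGENCE ANALYSIS

Fix an attack and a sensor. Define $\Phi(t,t)=I$ and
$$\Phi(t,s)=P_{F(t-1)}\cdots P_{F(s)},\qquad h_j(t,s)=c^T\Phi(t,s)u_j.$$
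A *kernel* is a function $g(t,s)$, $0\le s\le t$, with $g(t,t)$ independent of $t$. Put
$$(T_gx)(t)=\sum_{s<t}[g(t,s+1)-g(t,s)]x(s).$$
Since $(I-P_F)u_j=0$ for $j\in F$, solving (4) gives
$$x_i(t)=c^T\Phi(t,0)z_i(0)+\sum_{j\in N_i}a_{ij}(T_{h_j}x_j)(t).\tag{6}$$
We measure a kernel by its variation in each argument:
$$\alpha(g)=\sup_s\sum_{t\ge s}|g(t+1,s)-g(t,s)|,\qquad\beta(g)=\sup_t\sum_{s<t}|g(t,s+1)-g(t,s)|.$$
The following criterion replaces the sub-stochastic argument. Its norm comes from the $K$-method of real interpolation [14].

**Lemma 2.** *Algorithm 1 converges to the true coordinates if, for some $\theta\in(0,1)$, the following hold at every sensor.*

*(i) For each $s$, $\Phi(t,s)\to0$ and $\sum_t\|\Phi(t+1,s)-\Phi(t,s)\|<\infty$.*

*(ii) Each $h_j$ is a sum $g+g'$ of kernels with finite $\alpha$ and $\beta$ such that*
$$\alpha(g)^{1-\theta}\beta(g)^\theta+\alpha(g')^{1-\theta}\beta(g')^\theta\le1+1/\bar\tau.$$

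*In particular, (ii) holds in every network if all $\alpha(h_j)\le1$ and all $\beta(h_j)<\infty$.*

*Proof.* For sequences on $\{0,\dots,n\}$, let $\operatorname{Var}x=|x(0)|+\sum_t|x(t+1)-x(t)|$ and
$$K(\sigma,x)=\inf_y\{\operatorname{Var}y+\sigma\|x-y\|_\infty\},\qquad\|x\|_\theta=\sup_{\sigma>0}\sigma^{-\theta}K(\sigma,x).$$
This is a norm, and $\|x\|_\theta\le\operatorname{Var}x$ because $K(\sigma,x)\le\min\{1,\sigma\}\operatorname{Var}x$.

The operator $T_g$ maps the unit step at $s$ to the sequence that is zero up to time $s$ and equals $g(t,t)-g(t,s)$ afterwards. Decomposing $x$ into steps gives $\operatorname{Var}T_gx\le\alpha\operatorname{Var}x$. Also $\|T_gx\|_\infty\le\beta\|x\|_\infty$. Unless $T_g=0$, it follows that $K(\sigma,T_gx)\le\alpha K(\sigma\beta/\alpha,x)$. In either case,
$$\|T_gx\|_\theta\le\alpha^{1-\theta}\beta^\theta\|x\|_\theta.$$

By (6), (i) and (ii), there is a constant $b$ independent of $n$ with
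$$\|x_i\|_\theta\le b+(1+1/\bar\tau)\sum_{j\in\Omega}a_{ij}\|x_j\|_\theta.$$
By (2), $M=\max_i\|x_i\|_\theta/\tau_i$ satisfies $M\le b+(1-\bar\tau^{-2})M$. Thus $M\le b\bar\tau^2$ for all $n$.

Suppose $x_i$ changes by at least $\eta>0$ across each of $N$ disjoint intervals. Every $y$ then has $\|x_i-y\|_\infty\ge\eta/4$ or $\operatorname{Var}y\ge N\eta/2$. Taking $\sigma=2N$ gives $\|x_i\|_\theta\ge(2N)^{1-\theta}\eta/4$. Hence $N$ is bounded for each $\eta$, and $x_i$ converges.

The rows of $T_{h_j}$ have bounded absolute sums, their sums tend to one, and each column tends to zero. So $T_{h_j}$ preserves limits. By (6), the limits solve (1).

For the last assertion, take $g'=0$ and $\theta$ small. ∎

Next we choose the design. Part (b) below can also be deduced from the formula for intersections of generic spans in [15]. We give a direct proof.

**Lemma 3.** *Let $m=f+\lceil f/r\rceil$. There are $q_1,\dots,q_k\in\mathbb R^{m-1}$ with the following property. Put $W_F=\operatorname{span}\{(1,q_j):j\in F\}$. For every nonempty family $\mathcal F$ of sets of size at most $f$, the space $W_{\mathcal F}=\bigcap_{F\in\mathcal F}W_F$*

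*(a) is zero or contains a vector with first coordinate one;*

*(b) is zero if every set of $r$ links is disjoint from some member of $\mathcal F$.*

*Proof.* Consider vectors $w_1,\dots,w_k\in\mathbb R^m$ for which the spans of a family as in (b) share a vector $v\ne0$. Scale $v$ so that one coordinate equals one. For $\nu=0,\dots,r$, choose $F_\nu\in\mathcal F$ avoiding $j_0,\dots,j_{\nu-1}$, and choose $j_\nu\in F_\nu$ with nonzero coefficient in a representation of $v$. Then
$$w_{j_\nu}\in\operatorname{span}\big(\{v\}\cup\{w_j:j\in F_\nu\setminus\{j_\nu\}\}\big).$$
Given $v$ and the other $k-r-1$ vectors, we recover $w_{j_r},\dots,w_{j_0}$ in this order from at most $f$ coefficients each. Since $rm\ge(r+1)f$, the number of parameters is at most
$$(m-1)+m(k-r-1)+(r+1)f<mk.$$
Such configurations lie in finitely many polynomial images of spaces of dimension less than $mk$, so they have measure zero.

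Choose nonzero vectors $w_j$ outside this set. Take a linear functional that is nonzero on every $w_j$ and does not vanish identically on any of the finitely many nonzero intersections. Make it the first coordinate and rescale the $w_j$. ∎

For $0<\varepsilon\le1$, define the design
$$c=(1,0),\qquad u_j=(1,\varepsilon q_j),\qquad P_F=\text{orthogonal projection onto }U_F,\tag{7}$$
where $U_F=\operatorname{span}\{u_j:j\in F\}$. A *run* is a sequence $e_{t+1}=P_{F_t}e_t$ with $|F_t|\le f$. Below, $C\ge1$ denotes constants that depend only on $f$ and the $q_j$.

For fixed subspaces, runs are known to have finite length [16], and products of projections onto finitely many affine subspaces have bounded orbits [17]. We need versions of both facts with explicit dependence on $\varepsilon$.

**Lemma 4.** *(a) Every run satisfies $\sum_t|e_{t+1}-e_t|\le C|e_0|/\varepsilon$. Moreover,*
$$\sum_t|w^T(e_{t+1}-e_t)|\le C|e_0|\qquad\text{for }w\in\{c,u_1,\dots,u_k\}.\tag{8}$$

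*(b) If $\varepsilon$ is sufficiently small and $e_0=u_j$, every nonzero $e_t$ makes an angle at most $C\varepsilon$ with $c$.*

*Proof.* Call $\mathcal F$ *concurrent* if $W_{\mathcal F}\ne0$. Put $U_{\mathcal F}=\bigcap_{F\in\mathcal F}U_F$ and $\delta=\max_{F\in\mathcal F}\operatorname{dist}(e,U_F)$. Let $E$ multiply the first coordinate by $\varepsilon$. It has norm at most one and maps $U_F$ onto $W_F$. Seminorms on $\mathbb R^m$ with the same null space are equivalent, so
$$\operatorname{dist}(Ee,W_{\mathcal F})\le C\max_{F\in\mathcal F}\operatorname{dist}(Ee,W_F)\le C\delta.$$
Write $Ee=w+\eta$ with $w\in W_{\mathcal F}$ and $|\eta|\le C\delta$. If $\mathcal F$ is concurrent, Lemma 3(a) lets us make the first coordinate of $\eta$ zero, at the cost of increasing $C$. Then $e=E^{-1}w+\eta$. Therefore
$$\operatorname{dist}(e,U_{\mathcal F})\le C\delta\ \text{ if $\mathcal F$ is concurrent},\qquad|Ee|\le C\delta\ \text{ otherwise}.\tag{9}$$

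For a finite run from $e$ to $\bar e$, let $\ell$ be its length and $\Delta=|e|^2-|\bar e|^2$. By orthogonality, $\Delta$ is the sum of the squared step lengths. Since $\Delta\le2|e|(|e|-|\bar e|)$, for $\gamma>0$ we have
$$\ell\le C\sqrt\Delta\ \text{ and }\ \gamma|e|\le C\sqrt\Delta\quad\Longrightarrow\quad\ell\le2C^2(|e|-|\bar e|)/\gamma.\tag{10}$$

*Claim: a finite run that uses a concurrent family $\mathcal F$ has $\ell\le C\sqrt\Delta$.* We use induction on $|\mathcal F|$, the run with no steps being trivial. Subtract from all points their common projection onto $U_{\mathcal F}$, which leaves the steps unchanged. Cut the run into shortest consecutive blocks that use all of $\mathcal F$, and a remainder.

The remainder, and each block without its last step, use proper subfamilies. By induction, each piece satisfies $\ell\le C\sqrt\Delta$ with its own $\ell$ and $\Delta$. The start $e$ of a block is within $\ell$ of every $U_F$, $F\in\mathcal F$, so (9) gives $|e|\le C\sqrt\Delta$. By (10), the block lengths sum to at most $C|e_0|$. The first block shows that $|e_0|$ is at most $C$ times the square root of the total $\Delta$. This proves the claim.

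(a) Cut an arbitrary finite run into shortest consecutive blocks whose families are not concurrent, and a remainder. By the claim, each piece has $\ell\le C\sqrt\Delta$. By (9), the start of each block satisfies
$$\varepsilon|e|\le|Ee|\le C\sqrt\Delta.\tag{11}$$
Summing (10) with $\gamma=\varepsilon$ and adding the remainder proves the length bound.

If $F_t\ne\emptyset$, the step is orthogonal to $U_{F_t}$, and each $w$ in (8) is within $C\varepsilon$ of this space. Hence
$$|w^T(e_{t+1}-e_t)|\le C\varepsilon|e_{t+1}-e_t|.\tag{12}$$
A step with $F_t=\emptyset$ sends the run permanently to zero. This proves (8).

(b) We may assume that all $F_t$ are nonempty. Consider a piece from (a) whose start makes an angle $\vartheta\le\pi/3$ with $c$. The projections of a concurrent family fix a common vector at angle at most $C\varepsilon$ from $c$, and cannot increase an acute angle to that vector. Treating the last step separately, we see that the angle to $c$ stays below $\vartheta+C_1\varepsilon$ throughout the piece, for a constant $C_1$.

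If the piece is a block, normalize $|e|=1$. By (12) and $|\bar e|\le1-\Delta/2$,
$$c^T\bar e-|\bar e|\cos\vartheta\ge\Delta/4-C\varepsilon\sqrt\Delta.$$
Thus the final angle is at most $\vartheta$ unless $\sqrt\Delta<4C\varepsilon$. In that case, $\sin\vartheta\le|Ee|$ and (11) give $\vartheta\le C_2\varepsilon$, for a constant $C_2\ge\max_j|q_j|$.

By induction, for small $\varepsilon$ every piece starts at angle at most $(C_1+C_2)\varepsilon\le\pi/3$. All angles are therefore at most $(2C_1+C_2)\varepsilon$. ∎

We can now match Theorem 1.

**Theorem 2.** *Let $m=f+\lceil f/r\rceil$. Algorithm 1 localizes every network under all $(f,r)$-attacks with each of the following:*

*(a) $\lceil k/r\rceil$ registers and a design independent of the network;*

*(b) $m$ registers and the design (7), for every $\varepsilon$ below a positive threshold depending only on $k,f,r$ and an upper bound on $\bar\tau$;*

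*(c) $m(m+1)/2$ registers and a design independent of the network.*

*Hence $m^*$ is the exact minimum for stationary linear algorithms in every network.*

*Proof.* (a) Split the links into $\lceil k/r\rceil$ groups of size at most $r$. Let $u_j$ be the coordinate vector of the group of $j$, let $c=\mathbf 1$, and let $P_F$ project onto the coordinates of the groups that meet $F$. Every group is clear infinitely often, which gives condition (i). The kernel $h_j(t,s)$ equals one if the group of $j$ is hit at every instant of $[s,t)$, and zero otherwise. So $\alpha,\beta\le1$, and Lemma 2 applies.

(b) By Lemma 4(a), every run has finite length. Its limit lies in $U_F$ for each $F$ that occurs infinitely often, so it is zero by Lemma 3(b). This gives condition (i).

Inequality (8) with $w=c$ gives $\alpha(h_j)\le C$. The projections are symmetric, so $\Phi(t,s)^Tb$ is a run as $s$ decreases. Applying (8) with $w=u_j$ to each coordinate vector $b$ gives
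$$\sum_{s<t}|\Phi(t,s+1)u_j-\Phi(t,s)u_j|\le C.\tag{13}$$
So far, any $\varepsilon\le1$ is allowed.

Let $g(t,s)=|\Phi(t,s)u_j|$ and $g'=h_j-g$. Since $g$ is nonincreasing in $t$, we have $\alpha(g)\le|u_j|\le1+C\varepsilon$, and hence $\alpha(g')\le C$. By (13), $\beta(g)\le C$.

For small $\varepsilon$, Lemma 4(b) places all vectors $\Phi(t,s)u_j$ in a convex cone of angle $C\varepsilon$ around $c$. The function $e\mapsto c^Te-|e|$ has gradient $c-e/|e|$, so it is $C\varepsilon$-Lipschitz on this cone. Thus (13) gives $\beta(g')\le C\varepsilon$.

The left side of condition (ii) is therefore at most
$$(1+C\varepsilon)C^\theta+C\varepsilon^\theta.$$
Choose $\theta$ with $C^\theta\le1+1/(2\bar\tau)$. Then (ii) holds for all sufficiently small $\varepsilon$.

(c) Take (7) with $\varepsilon=1$ and pass to symmetric $m\times m$ matrices. Use the vectors $u_ju_j^T/|u_j|^2$, the maps $M\mapsto P_FMP_F$, and the trace as output. The products are $M\mapsto\Phi M\Phi^T$, so (i) still holds. The new kernels are $|\Phi(t,s)u_j|^2/|u_j|^2$. They decrease from one as $t$ grows, so $\alpha\le1$, and (13) gives $\beta<\infty$. Lemma 2 applies. ∎

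**Corollary 1.** *Under attacks with duration ratio $\rho$ and at most $f$ jammed links per sensor at a time, the exact minimum for stationary linear algorithms is $m^*$ with $r=\min\{k,\lceil1/\rho\rceil-1\}$. It equals one if and only if $\rho<1/k$.*

*Proof.* Since $r\rho<1$, Theorem 2 applies. If $r=k$, then $m^*=1$. Otherwise $1/(r+1)\le\rho$, Theorem 1 applies, and $m^*\ge2$. ∎

**Example 2.** Let $d=2$ and $f=r=1$. The points $q_1=-1$, $q_2=0$, $q_3=1$ satisfy Lemma 3. Take $\varepsilon=1$, and write $z=(x,v)$ and $b_j=a_jx_j$. Algorithm 1 becomes:

| Jammed link | New state |
|---|---|
| none | $(b_1+b_2+b_3,\ b_3-b_1)$ |
| 1 | $(x,v)+\tfrac12(b_2+2b_3-x-v)(1,1)$ |
| 2 | $(x,\ b_3-b_1)$ |
| 3 | $(x,v)+\tfrac12(2b_1+b_2-x+v)(1,-1)$ |

Each $P_{\{j\}}u_l$ equals $0$, $u_j/2$ or $u_j$, so $\alpha(h_l)\le1$. Condition (i) and (13) hold as before. This rule therefore localizes every planar network under all $(1,1)$-attacks, including that of Example 1. In all other planar cases $m^*=\lceil3/r\rceil$, so the planar optimum never requires tuning.

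This rule gives some past inputs negative weight. Call (3) *nonnegative* if every row $c^TA_{F_n}\cdots A_{F_1}B_{F_0}$, $n\ge0$, is nonnegative. This includes all algorithms whose coefficients are nonnegative. The next proof uses the Danzer–Grünbaum theorem as a memory bound, as was done in [18] for a static problem of distinguishing states.

**Theorem 3.** *Let $f=r=1$. A nonnegative stationary linear algorithm that localizes a one-sensor network under all $(1,1)$-attacks has at least $1+\lceil\log_2(d+1)\rceil$ registers. Conversely, one design with $2+\lceil\log_2d\rceil$ registers gives a nonnegative algorithm that localizes every network under these attacks. The bounds coincide when $d$ is a power of two.*

*Proof.* Take $L$ from Step 1 of Theorem 1. For every sequence of jammed sets,
$$c^TA_{F_n}\cdots A_{F_0}L+\sum_{s=0}^nc^TA_{F_n}\cdots A_{F_{s+1}}B_{F_s}=a^T.$$
Subtracting the identity for $F_1,\dots,F_n$ shows that each row $c^TA_{F_n}\cdots A_{F_1}B_{F_0}$ lies in the row space of $L$.

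Start from zero and jam links $j\ne l$ alternately. With anchor values $y$, the estimate is $(b_t+b_t')y$, where $b_t$ and $b'_t$ sum the rows belonging to the instants when $j$ and $l$, respectively, are jammed. Both are nonnegative, $(b_t)_j=(b'_t)_l=0$, and $b_t+b'_t\to a^T$. A subsequence of $b_t$ thus converges to a row $b=\omega^TL$ with
$$0\le b\le a^T,\qquad b_j=0,\qquad b_l=a_l.$$
The $k$ points $L_\nu/a_\nu$ lie in the hyperplane $c^Tz=1$. The functional $\omega$ maps them into $[0,1]$, with values $0$ at $j$ and $1$ at $l$. The points are therefore distinct, and the Danzer–Grünbaum theorem gives $k\le2^{m-1}$.

For the converse, let $m=2+\lceil\log_2d\rceil$. By [12], choose $q_1,\dots,q_k\in\mathbb R^{m-1}$ forming only acute triangles, with centroid zero. Put $D_{jl}=q_j^T(q_j-q_l)$. Then $D_{jj}=0$, and acuteness gives
$$D_{jl}=\frac1k\sum_i(q_j-q_i)^T(q_j-q_l)>0\qquad(j\ne l),$$
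$$D_{ji}+D_{il}-D_{jl}=(q_j-q_i)^T(q_l-q_i)>0\qquad(i\notin\{j,l\}).$$
For small $\eta>0$, depending only on these points, the numbers $\phi_{jl}=1-\eta D_{jl}$ satisfy
$$\phi_{jj}=1,\qquad0<\phi_{jl}<1\ \ (j\ne l),\qquad\phi_{ji}\phi_{il}\le\phi_{jl}.\tag{14}$$

Take $c=(1,0)$, $u_j=(1,q_j)$, $P_\emptyset=0$ and $P_{\{j\}}=u_j\,(1-\eta|q_j|^2,\ \eta q_j^T)$. Then $P_{\{j\}}u_l=\phi_{jl}u_j$. If the links $j_s,\dots,j_{t-1}$ are jammed in turn, then
$$h_l(t,s)=\phi_{j_{t-1}j_{t-2}}\cdots\phi_{j_{s+1}j_s}\phi_{j_sl}.$$
If some instant of $[s,t)$ is unjammed, then $h_l(t,s)=0$. By (14), $h_l$ takes values in $[0,1]$, is nonincreasing in $t$, and is nondecreasing in $s$. Hence $\alpha,\beta\le1$, and the weights $a_l[h_l(t,s+1)-h_l(t,s)]$ are nonnegative.

After its first factor, $\Phi(t,s)$ changes only when the jammed set changes, and its norm decays geometrically in the number of changes. A $(1,1)$-attack either changes infinitely often or eventually jams nothing. So (i) holds, and Lemma 2 applies. ∎

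**Remark 3.** The convergence proofs use only (1) and the fact that $H$ has spectral radius less than one. The upper bounds, with $k-1$ in place of $d$, therefore also hold for planar networks in which each sensor averages $k>3$ neighbors. The lower bounds use affine independence of the neighbors.

## VI. CONCLUSION

The minimum memory of stationary linear barycentric localization has been determined under $(f,r)$-attacks and under link-wise duration constraints. Abandonment and full buffering are the two ends of the resulting formula. For a fixed number of jammed links, the memory stays bounded as the number of neighbors grows, while nonnegative weights force logarithmic growth already for $f=r=1$. No convergence rate is claimed, and the gain in Theorem 2(b) may be very small. Whether $m^*$ can always be attained without tuning when $d\ge3$ remains open.
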